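\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{criterion}{Criterion}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\X{\mathcal{X}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\clip}{clip}

\title{\textbf{Approximate comparability of many treatments\\ with few subjects per treatment}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal parameters for different treatments are comparable if a treatment that is better for every type of subject receives the better value. The usual constructions need subjects who could receive every treatment, and enough data to adjust each treatment for all covariates. We show that both requirements can be avoided when comparability is measured on average over pairs of treatments. We assume bounded outcomes, no unmeasured confounding, and that no propensity score exceeds a fixed multiple of its treatment's overall share. With $d$ treatments, $k$ covariate values and $n$ subjects, we compute one score per treatment in polynomial time. On average over pairs, the difference of two scores is within $O\{\sqrt{(d+k)/n}+\rho\}$ of the average effect in a pair-specific subpopulation of fixed size. Here $\rho$ is a positivity deficit, which is zero under a quantitative common support condition and can be as small as $d^{-1/2}$ with no common support. Effect heterogeneity is unrestricted. In a model with $\rho=0$, the rate is minimax optimal for $k=O(d)$, and every fixed accuracy is attainable with a bounded number of subjects per treatment if and only if $k=O(d)$. In the same model, estimating contrasts of treatment-specific means to a small fixed accuracy needs $n\gtrsim dk^{\gamma}$, with $\gamma$ arbitrarily close to one. For arbitrary covariates and outcome regressions in a class of VC dimension $D$, we obtain the error $O\{\sqrt{d/n}+(D/n)^{1/6}+\rho\}$ without a propensity model.
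\end{abstract}

\section{Introduction}\label{sec:intro}

Report cards for hospitals, physicians and schools give a single score to each of hundreds or thousands of treatments. The pooled sample is large, but each treatment is received by few subjects, and many covariates are needed to describe who those subjects are. Readers of a report card compare its scores two at a time, and expect the comparisons to reflect the treatments rather than their case mixes.

\citet{mcclean} formalized this expectation. Their $X$-comparability criterion asks that two parameters inherit any ordering of the two conditional mean potential outcomes that holds almost surely. They showed that comparable parameters defined by stochastic interventions can be identified only if some subjects could receive every treatment. They also gave estimators for a fixed number of treatments, and left open the case where this number is large or grows with the sample size.

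That case presents two obstacles. Common support becomes implausible, and the data on any one treatment are too few to adjust it for the covariates. Existing approaches carry out this adjustment for every treatment. Generalized overlap weights use all the propensity scores \citep{lili}. Template matching and balancing weights make each hospital's patients resemble one target population \citep{silber,keele}. \citet{kramer} allow the number of treatments to grow, assuming positivity and sparse treatment-specific means, and their bounds involve the nuisance errors of the individual treatments. Such adjustment is expensive. Already for two treatments and $k$ strata, the average effect cannot be estimated consistently unless $k=o(n\log n)$ \citep{zeng}. Pooled regressions avoid the cost by imposing constant effects, but heterogeneous effects then contaminate the coefficients and can reverse rankings \citep{ghk,lal}.

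We show that the cost of adjustment can be paid once, by the pooled sample, without assuming that the treatments share any outcome structure. We measure how far the difference of two scores is from an average effect in a subpopulation of fixed size, and average this distance over pairs. Our upper bounds assume bounded outcomes, no unmeasured confounding, and a bound on each propensity score relative to its treatment's share. There are three main results.

First, the average distance is controlled by a weak form of covariate balance (Theorem~\ref{thm:mix}). Ordinary balance asks that each treatment group be balanced on all functions of the covariates. We need only that each function be balanced in most treatment groups. This can hold when every group is badly confounded and there is no common support.

Second, weak balance can be achieved with a sample size that is additive in the number of treatments $d$ and the complexity of the covariates. Apart from a positivity deficit $\rho$, the error is of order $\sqrt{(d+k)/n}$ with $k$ covariate values (Theorem~\ref{thm:strata}). It is of order $\sqrt{d/n}+(D/n)^{1/6}$ when the outcome regressions lie in a class of VC dimension $D$ (Theorem~\ref{thm:vc}). Thus, when $\rho$ is small, each provider may have its own regression with many more coefficients than it has patients.

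Third, we prove lower bounds under strong positivity (Theorem~\ref{thm:lower}). They show that the first rate is optimal for $k=O(d)$, and that treatment-specific means need nearly $dk$ subjects at small fixed accuracy. When $k=d$, almost all comparisons can therefore be made accurately from $O(d)$ subjects, while the usual estimands need almost $d^2$.

The proofs borrow from the theory of pseudorandomness. Weak balance is the cut norm of \citet{fk}, and Theorem~\ref{thm:mix} is in the spirit of the expander mixing lemma \citep{ac}. To handle weights fitted on very small groups, we adapt the minimax proof of the dense model theorem \citep{rttv,gowers}. To avoid a propensity model, we adapt the boosting argument of \citet{ttv}, with tests that depend on the current fit as in multicalibration \citep{hkrr}. The lower bounds use collisions and moment matching, following \citet{wy} and \citet{zeng}. To our knowledge, the link between these tools and comparability, and the additive sample complexity that results, are new.

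\subsection{Structure of the paper}

Section~\ref{sec:setup} gives the notation and assumptions. Section~\ref{sec:comp} defines average comparability and relates it to balance and positivity. Section~\ref{sec:est} presents the estimator and its error bounds, Section~\ref{sec:lower} presents the lower bounds, and Section~\ref{sec:disc} discusses limitations. The appendix contains the proofs.

\section{Setup and background}\label{sec:setup}

\subsection{Data and nuisance functions}

The data are $n$ independent copies $Z_i=(X_i,A_i,Y_i)$ of $(X,A,Y)\sim\P$. The covariates take values in a measurable space $\X$, the treatment takes values in $[d]=\{1,\dots,d\}$, and the potential outcomes $Y^a$ lie in $[0,1]$. Let
\[
v_a=\P(A=a)>0,\qquad e_a(x)=\frac{\P(A=a\mid X=x)}{v_a},\qquad \mu_a(x)=\E(Y^a\mid X=x).
\]
The normalized propensity score $e_a$ is the density of the case mix of treatment $a$ with respect to the pooled covariate distribution. The function $\mu_a:\X\to[0,1]$ is counterfactual, and is defined even where $e_a=0$.

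\subsection{Mathematical notation}

We write $\P f$ for the expectation of $f(Z)$, $\P_nf$ for its sample mean, $\one_a=\one(A=a)$ and $\widehat v_a=\P_n\one_a$. For sample weights $w_1,\dots,w_n$, we write $\P_n(wf)=n^{-1}\sum_iw_if(Z_i)$. The map $\clip$ truncates to $[0,1]$, and $t_+=\max(t,0)$. The letter $C$ denotes absolute constants. We assume throughout that suprema over function classes and selected weights are measurable.

\subsection{Causal assumptions}

\begin{assumption}\label{as:causal}
\emph{Consistency and exchangeability:} $Y=Y^A$, and each $Y^a$ is independent of $A$ given $X$.
\end{assumption}

\begin{assumption}\label{as:conc}
\emph{Bounded concentration:} $e_a(x)\le K$ for all $a$ and $x$.
\end{assumption}

Assumption~\ref{as:causal} gives $\E(Y\mid A,X)=\mu_A(X)$. Assumption~\ref{as:conc} says that no type of subject is over-represented in a treatment group by more than a factor $K$. It allows a treatment to be unavailable to a fraction $1-1/K$ of the population.

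\section{Average comparability and positivity}\label{sec:comp}

\subsection{The criterion}

Fix $\alpha\in(0,1]$ and let $\mathcal W_\alpha=\{h:\X\to[0,1/\alpha],\ \P h=1\}$. Selecting each subject with probability $\alpha h(X)$ gives a subpopulation of size $\alpha$, in which the average effect of $a$ versus $b$ is $\P\{h(\mu_a-\mu_b)\}$. \citet{ps} use such sizes to measure how representative a weighted estimand is. Let
\[
\Delta^\alpha_{ab}=\min_{h\in\mathcal W_\alpha}\P\{h(\mu_a-\mu_b)\}.
\]
The set $\mathcal W_\alpha$ is convex and weakly compact in $L_2(\P)$. Hence the minimum is attained, and these average effects fill the interval $[\Delta^\alpha_{ab},-\Delta^\alpha_{ba}]$.

\begin{criterion}\label{crit}
\textbf{(Average comparability)} The defect of a score vector $\psi\in\mathbb R^d$ is
\[
L_\alpha(\psi)=\sum_{a,b}v_av_b\big\{\Delta^\alpha_{ab}-(\psi_a-\psi_b)\big\}_+ .
\]
The scores are $\eps$-comparable at level $\alpha$ if $L_\alpha(\psi)\le\eps$.
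\end{criterion}

The defect is half the average distance from $\psi_a-\psi_b$ to the interval above. Every pair counts, whether or not its two treatments overlap.

If $L_\alpha(\psi)=0$, then $\mu_a>\mu_b$ almost surely implies $\psi_a>\psi_b$, and $\mu_a=\mu_b$ almost surely implies $\psi_a=\psi_b$. These are the implications required by $X$-comparability. More generally, the pairs with $\mu_a\ge\mu_b+\delta$ almost surely but $\psi_a\le\psi_b$ have total weight at most $L_\alpha(\psi)/\delta$. Criterion~\ref{crit} also constrains pairs in which neither treatment dominates. It becomes stricter as $\alpha$ grows, and $L_1$ is half the mean absolute error for the contrasts $\E(Y^a)-\E(Y^b)$.

\subsection{Weak balance implies average comparability}

A \emph{target} is a function $s:\X\to[0,1]$ with $\P s>0$, which plays the role of a smooth trimming indicator. Fix a weight cap $\Gamma\ge1$ and put $\Lambda=\Gamma K$. Weight functions $\omega=(\omega_a)$ are \emph{admissible} for $s$ if $0\le\omega_a\le\Gamma s$. They define the identified scores
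\[
\psi_a(\omega,s)=\frac{\E\{\omega_a(X)Y\mid A=a\}}{\P s}.
\]
For a class $\G$ of test functions $g:\X\to[-1,1]$, define the \emph{weak imbalance}
\begin{equation}\label{eq:imb}
I_\G(\omega,s)=\sup_{g\in\G}\ \sum_av_a\Big|\E\{\omega_a(X)g(X)\mid A=a\}-\P(sg)\Big|.
\end{equation}
We write $I$ when $\G$ contains all measurable tests. The supremum in \eqref{eq:imb} is outside the sum. Methods that control the bias of each treatment, such as that of \citet{keele}, put it inside.

\begin{theorem}\label{thm:mix}
\textbf{(Mixing inequality)} Under Assumptions~\ref{as:causal} and~\ref{as:conc}, if $\omega$ is admissible for $s$ and $\alpha\le\P s/\Lambda^2$, then
\[
L_\alpha\{\psi(\omega,s)\}\le\frac{4\Lambda}{\P s}\,I(\omega,s).
\]
\end{theorem}

The reason is as follows. The score of $a$ can be badly biased for the target population, because the case mix of $a$ may be correlated with $\mu_a$. To compare $a$ with $b$, however, we may use the population whose density is the product of their two weighted case mixes relative to the target. Moving the score of $a$ to that population involves the imbalance of $b$, tested against a function that depends only on $a$. Weak balance makes this small for most $b$.

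One consequence is that a coarse adjustment, whose size depends on neither $d$ nor the covariates, removes almost all Simpson reversals of a given magnitude.

\begin{corollary}\label{cor:coarse}
\textbf{(Coarse standardization)} Suppose Assumption~\ref{as:causal} holds and $1/\Gamma\le e_a\le K$ for all $a$. For every $\eps>0$ there is a partition of $\X$ into at most $2^{K/\eps^2}$ cells, determined by the law of $(X,A)$, such that
\[
\psi_a=\sum_{\text{cells }B}\P(X\in B)\,\E(Y\mid A=a,X\in B)
\]
satisfies $L_\alpha(\psi)\le4\Gamma\Lambda\eps$ for $\alpha\le\Lambda^{-2}$.
\end{corollary}

\subsection{The positivity deficit and examples}

Let $\F$ be a class of functions $\X\to[0,1]$ that contains the constant $1$, and let $\kappa\in(0,1]$. The \emph{positivity deficit} is the smallest weak imbalance that admissible weights can reach:
\[
\rho=\inf\big\{I_\G(\omega,s):\ s\in\F,\ \P s\ge\kappa,\ \omega\text{ admissible for }s\big\}.
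\]
It depends on $\P$ only through the law of $(X,A)$.

\begin{example}\label{ex:common}
\textbf{(Common support)} Suppose some $s\in\F$ with $\P s\ge\kappa$ vanishes outside $\{x:\min_ae_a(x)\ge1/\Gamma\}$. Then $\omega_a=s/e_a$, with $0/0=0$, gives $\rho=0$. This is a quantitative form of the positivity condition of \citet{mcclean}.
\end{example}

\begin{example}\label{ex:had}
\textbf{(No common support)} Let treatments and covariate values both be the $d=2^r-1$ nonzero vectors in $\mathbb F_2^r$, with $r\ge2$. Let $X$ be uniform, and let $A$ given $X$ be uniform on $\{a:a\cdot X=1\}$. For any $a\ne b$, no subject can receive all three of $a$, $b$ and $a+b$. Nevertheless, $\rho\le d^{-1/2}$ with $K=2$ and $\Gamma=\kappa=1$.
\end{example}

\section{Estimation}\label{sec:est}

\subsection{Weakly balanced scores}

The estimator minimizes the sample version of \eqref{eq:imb},
\[
\widehat I(w,s)=\sup_{g\in\G}\sum_a\big|\P_n(w\one_ag)-\widehat v_a\P_n(sg)\big|,
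\]
subject to
\begin{equation}\label{eq:feas}
s\in\F,\qquad \P_ns\ge\kappa/2,\qquad 0\le w_i\le\Gamma s(X_i)\quad(i=1,\dots,n).
\end{equation}
The choice $s=1$, $w=1$ is always feasible. It suffices to find a feasible point with $\widehat I\le2\inf\widehat I+n^{-1/2}$, selected without using the outcomes. The scores are the weighted means
\begin{equation}\label{eq:score}
\widehat\psi_a=\frac{\sum_{i:A_i=a}w_iY_i}{\sum_{i:A_i=a}w_i},\qquad\text{with }0/0=0 .
\end{equation}
No propensity score or outcome regression is estimated.

The class $\F$ also serves as the outcome model. We allow it to be misspecified, and write
\[
\eta=\sum_av_a\inf_{f\in\F}\P|\mu_a-f| .
\]

\subsection{Many strata}

\begin{theorem}\label{thm:strata}
\textbf{(Additive sample complexity)} Partition $\X$ into $k$ strata. Let $\F$ and $\G$ consist of all functions that are constant on strata, with values in $[0,1]$ and $[-1,1]$ respectively. Under Assumptions~\ref{as:causal} and~\ref{as:conc}, for all $n,d,k$ and $\alpha\le\kappa/(4\Lambda^2)$,
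\[
\E L_\alpha(\widehat\psi)\le\frac{C\Lambda^2}{\kappa}\left\{\rho+\eta+\sqrt{\frac{d+k}{n}}\right\}.
\]
The weights can be computed in polynomial time by one semidefinite program.
\end{theorem}

When $X$ itself takes $k$ values, $\eta=0$ and all $dk$ conditional means are unrestricted. The last term is small once there are many subjects per treatment and many subjects per stratum. Almost every cell of the treatment-by-stratum table may then still be empty.

\begin{remark}
Suppose $\X=[0,1]^p$, the $\mu_a$ are uniformly $\beta$-H\"older with $\beta\le1$, and $1/\Gamma\le e_a\le K$. Using about $n^{p/(2\beta+p)}$ cubes as strata gives the rate $\sqrt{d/n}+n^{-\beta/(2\beta+p)}$. The second term is the error of fitting one regression to the pooled sample.
\end{remark}

\subsection{General covariates}

For a general class $\F$ we use tests built from a few of its members. Fix an integer $T\ge1$ and inputs $f_0,\dots,f_T\in\F$, and start from the functions $u_0=\dots=u_T=0$. In round $t=1,\dots,T$, choose $\xi_0,\dots,\xi_T\in\{-1,0,1\}$ and one of the four rules
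\[
g_j=1,\qquad g_j=f_j,\qquad g_j=u_t,\qquad g_j=u_tf_t,
\]
using the same rule for all $j$. Then replace every $u_j$ simultaneously by $\clip(u_j+T^{-1/2}\xi_jg_j)$. Let $\G_T(\F)$ consist of the constant $1$ and all functions $u_0$ and $u_0f_0$ obtainable after $T$ rounds.

\begin{theorem}\label{thm:vc}
\textbf{(General outcome models)} Let $\F$ have VC-subgraph dimension at most $D\ge1$, and take $\G=\G_T(\F)$ with $T=\lceil(n/D)^{1/3}\rceil$. Under Assumptions~\ref{as:causal} and~\ref{as:conc}, for $\alpha\le\kappa/(4\Lambda^2)$,
\[
\E L_\alpha(\widehat\psi)\le\frac{C\Lambda^2}{\kappa}\left\{\rho+\eta+\sqrt{\frac dn}+\Big(\frac Dn\Big)^{1/6}\right\}.
\]
\end{theorem}

For example, suppose each $\mu_a$ is a logistic regression on $p$ covariates with its own unrestricted coefficient vector, and that $\rho=0$ with $\Lambda$ and $\kappa$ fixed. The model has $dp$ coefficients, but the expected defect tends to zero whenever $n/(d+p)\to\infty$. The propensity scores need not be smooth or belong to any model.

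\section{Lower bounds}\label{sec:lower}

Consider all distributions that satisfy Assumption~\ref{as:causal}, have binary outcomes, at most $k$ covariate values and $v_a=1/d$, and obey $l\le e_a\le u$ for all $a$. Let $R_\alpha[l,u]$ be the minimax value of $\E L_\alpha(\widehat\psi)$ over this class, where all estimators are allowed.

\begin{theorem}\label{thm:lower}
\textbf{(Lower bounds)} Let $d,k\ge2$.
\begin{enumerate}
\item[(a)] There is an absolute constant $c_0>0$ such that, for every $\alpha\in(0,1]$,
\[
R_\alpha[1/3,3]\ge c_0\min\Big\{1,\ \sqrt{d/n}+\sqrt{dk}/n\Big\}.
\]
\item[(b)] For each integer $r\ge1$ there are $c_r>0$ and $k_r$ such that $R_1[1/2,3/2]\ge c_r$ whenever $d$ and $k$ are even, $k\ge k_r$ and $n\le dk^{r/(r+1)}/4$.
\item[(c)] Let $\alpha\in(0,1]$ and $\ell=\lceil128/\alpha\rceil$. If $\ell$ divides $d$ and $k$, and $n\le\ell^{-3/2}d\sqrt k$, then $R_\alpha[1/2,\ell]\ge1/128$.
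\end{enumerate}
\end{theorem}

Part (a) and Theorem~\ref{thm:strata}, applied with $K=\Gamma=3$ and $\kappa=1$, give the following.

\begin{corollary}\label{cor:minimax}
\textbf{(When few subjects per treatment suffice)} Let $\alpha\le1/324$ and $d,k\ge2$. If $k=O(d)$, then $R_\alpha[1/3,3]\asymp\min\{1,\sqrt{d/n}\}$. Along any sequence of pairs $(d,k)$, with $n=md$,
\[
\lim_{m\to\infty}\ \limsup_{(d,k)}R_\alpha[1/3,3]=0\quad\text{if and only if}\quad k=O(d).
\]
\end{corollary}

The rate $\sqrt{d/n}$ is also that of a randomized experiment with no covariates. Part (b) shows that estimating treatment-specific means cannot deliver it when $k\asymp d\to\infty$. The same applies to trimmed treatment-specific means, which coincide with them in that model. Part (c) shows that $\alpha$ must decrease as $K$ grows, so Assumption~\ref{as:conc} cannot be dropped at any fixed $\alpha$, even under strong positivity.

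\section{Discussion}\label{sec:disc}

Under bounded concentration and a small positivity deficit, many small treatment groups can be compared accurately on average, although their treatment-specific means cannot be estimated. Only the confounding shared by many treatments has to be removed, and the pooled sample is large enough to find it.

The guarantee has limits. It concerns an average over pairs and does not certify a comparison named in advance. The subpopulation that justifies a comparison depends on the pair and is not reported. Assumption~\ref{as:conc} suits differences in clinical case mix, or providers in one market. It fails with moderate $K$ if location must be adjusted for and each provider serves a tiny part of the country.

Several questions remain. For $k\gg d$, the upper and lower bounds contain the different terms $\sqrt{k/n}$ and $\sqrt{dk}/n$. We do not claim that the exponent $1/6$ in Theorem~\ref{thm:vc} is optimal, and we have no efficient algorithm for general $\F$. Finally, we have shown that a small positivity deficit is sufficient, but not that it is necessary.

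\begin{thebibliography}{99}\small

\bibitem[Alon and Chung(1988)]{ac}
N. Alon and F. R. K. Chung. Explicit construction of linear sized tolerant networks. \emph{Discrete Mathematics}, 72:15--19, 1988.

\bibitem[Alon and Naor(2006)]{an}
N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM Journal on Computing}, 35:787--803, 2006.

\bibitem[Fan(1953)]{fan}
K. Fan. Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, 39:42--47, 1953.

\bibitem[Frieze and Kannan(1999)]{fk}
A. Frieze and R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19:175--220, 1999.

\bibitem[Goldsmith-Pinkham et al.(2024)]{ghk}
P. Goldsmith-Pinkham, P. Hull, and M. Koles\'ar. Contamination bias in linear regressions. \emph{American Economic Review}, 114:4015--4051, 2024.

\bibitem[Gowers(2010)]{gowers}
W. T. Gowers. Decompositions, approximate structure, transference, and the Hahn--Banach theorem. \emph{Bulletin of the London Mathematical Society}, 42:573--606, 2010.

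\bibitem[H\'ebert-Johnson et al.(2018)]{hkrr}
U. H\'ebert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

\bibitem[Keele et al.(2023)]{keele}
L. Keele, E. Ben-Michael, A. Feller, R. Kelz, and L. Miratrix. Hospital quality risk standardization via approximate balancing weights. \emph{Annals of Applied Statistics}, 17, 2023. arXiv:2007.09056.

\bibitem[Kramer et al.(2026)]{kramer}
P. Kramer, E. H. Kennedy, and I. M. Opper. Causal inference with high-dimensional treatments. arXiv:2602.21423, 2026.

\bibitem[Lal(2024)]{lal}
A. Lal. Does regression produce representative causal rankings? arXiv:2411.02675, 2024.

\bibitem[Ledoux and Talagrand(1991)]{lt}
M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Li and Li(2019)]{lili}
F. Li and F. Li. Propensity score weighting for causal inference with multiple treatments. \emph{Annals of Applied Statistics}, 13:2389--2415, 2019.

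\bibitem[McClean et al.(2024)]{mcclean}
A. McClean, Y. Li, S. Bae, M. A. McAdams-DeMarco, I. D\'iaz, and W. Wu. Comparing causal parameters with many treatments and positivity violations. arXiv:2410.13522, 2024.

\bibitem[Poirier and S{\l}oczy\'nski(2024)]{ps}
A. Poirier and T. S{\l}oczy\'nski. Quantifying the internal validity of weighted estimands. arXiv:2404.14603, 2024.

\bibitem[Reingold et al.(2008)]{rttv}
O. Reingold, L. Trevisan, M. Tulsiani, and S. Vadhan. Dense subsets of pseudorandom sets. In \emph{FOCS}, 2008.

\bibitem[Silber et al.(2014)]{silber}
J. H. Silber, P. R. Rosenbaum, R. N. Ross, et al. Template matching for auditing hospital cost and quality. \emph{Health Services Research}, 49:1446--1474, 2014.

\bibitem[Trevisan et al.(2009)]{ttv}
L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In \emph{IEEE Conference on Computational Complexity}, 2009.

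\bibitem[van der Vaart and Wellner(1996)]{vw}
A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[Wu and Yang(2016)]{wy}
Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 62:3702--3720, 2016.

\bibitem[Zeng et al.(2024)]{zeng}
Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.

\end{thebibliography}

\appendix
\bigskip
\noindent{\LARGE\textbf{Appendix}}

\begin{itemize}
\item Appendix~\ref{app:pop} proves the results of Section~\ref{sec:comp}.
\item Appendix~\ref{app:est} proves a general error bound and deduces Theorems~\ref{thm:strata} and~\ref{thm:vc}.
\item Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.
\end{itemize}

\section{Comparability and positivity proofs}\label{app:pop}

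Given admissible $(\omega,s)$, write $\sigma=\P s$ and $q_a=\omega_ae_a$. Then
\[
0\le q_a\le\Lambda s,\qquad \psi_a(\omega,s)=\P(q_a\mu_a)/\sigma,\qquad I_\G=\sup_{g\in\G}\sum_av_a|\P\{(q_a-s)g\}| .
\]
Ratios with denominator $s$ are set to zero where $s=0$. Averages over $a$ and $b$ use the weights $v_av_b$. By definition, $L_\alpha\le2$ on $[0,1]^d$, and
\begin{equation}\label{eq:lip}
|L_\alpha(\psi)-L_\alpha(\psi')|\le2\sum_av_a|\psi_a-\psi'_a| .
\end{equation}

\begin{lemma}\label{lem:basic}
If $h_{ab}=h_{ba}$ are functions with values in $[0,1/\alpha]$, then
\[
L_\alpha(\psi)\le\sum_{a,b}v_av_b\big\{2|\P(h_{ab}\mu_a)-\psi_a|+|\P h_{ab}-1|\big\}.
\]
\end{lemma}

\begin{proof}
For $h=h_{ab}$ there is $h'\in\mathcal W_\alpha$ with $\P|h-h'|=|\P h-1|$. Indeed, take $h'=h/\P h$ if $\P h\ge1$, and otherwise take a convex combination of $h$ and the constant $1/\alpha$. Since $|\mu_a-\mu_b|\le1$, we get $\Delta^\alpha_{ab}\le\P\{h(\mu_a-\mu_b)\}+|\P h-1|$. Subtract $\psi_a-\psi_b$, take positive parts, and average using the symmetry of $h_{ab}$.
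\end{proof}

\subsection*{Proof of Theorem~\ref{thm:mix}}

\begin{proof}
Let $h_{ab}=q_aq_b/(\sigma s)$, which is at most $\Lambda^2/\sigma\le1/\alpha$. Then
\begin{align*}
\sigma\{\P(h_{ab}\mu_a)-\psi_a\}&=\P\{(q_b-s)\,\mu_aq_a/s\},\\
\sigma(\P h_{ab}-1)&=\P\{(q_b-s)\,q_a/s\}+\P(q_a-s).
\end{align*}
The functions $\mu_aq_a/s$ and $q_a/s$ are bounded by $\Lambda$ and do not depend on $b$. Averaging absolute values first over $b$ and then over $a$ bounds the two lines by $\Lambda I$ and $(\Lambda+1)I$. Lemma~\ref{lem:basic} gives $L_\alpha\le(3\Lambda+1)I/\sigma$, and $\Lambda\ge1$.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:coarse}}

\begin{proof}
We use the energy argument behind the weak regularity lemma. For a finite partition, let $\bar e_a$ be the conditional expectation of $e_a(X)$ given the cell. The energy $\sum_av_a\P\bar e_a^2$ lies in $[1,K]$. Start with one cell. Suppose some $g:\X\to\{-1,1\}$ satisfies
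\begin{equation}\label{eq:refine}
\sum_av_a\sum_{\text{cells }B}|\P\{(e_a-\bar e_a)g\one_B\}|>\eps .
\end{equation}
Split each cell according to $g$, and let $\bar e_a'$ be the new conditional expectation. We may replace $e_a$ by $\bar e_a'$ in \eqref{eq:refine}, so $\sum_av_a\P|\bar e_a'-\bar e_a|>\eps$. The energy therefore rises by $\sum_av_a\P(\bar e_a'-\bar e_a)^2>\eps^2$. After at most $K/\eps^2$ steps, no such $g$ exists.

Then \eqref{eq:refine} also fails for all $g:\X\to[-1,1]$. Indeed, once the signs of its terms are fixed, its left side is linear in $g$ and is maximized by a function with values $\pm1$. Take $s=1$ and $\omega_a=1/\bar e_a\le\Gamma$. Since $q_a-1=(e_a-\bar e_a)/\bar e_a$ and $\bar e_a$ is constant on cells, $I\le\Gamma\eps$. Finally, $\P(q_a\mu_a)$ is the stated standardized mean, so Theorem~\ref{thm:mix} applies.
\end{proof}

\subsection*{Verification of Example~\ref{ex:had}}

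Let $\chi_a(x)=(-1)^{a\cdot x}$. Here $v_a=1/d$ and $e_a=d(1-\chi_a)/(d+1)\le2$. Extend a test $g$ to $\mathbb F_2^r$ by $g(0)=\P g$. Then $\P\{(e_a-1)g\}=-2^{-r}\sum_x\chi_a(x)g(x)$. By Parseval's identity, the squares of these numbers sum to at most one. With $s=\omega_a=1$, the Cauchy--Schwarz inequality gives $I\le d^{-1/2}$.

\section{General error bound and estimation proofs}\label{app:est}

Let $N(\eps,\mathcal A)$ be the supremum, over finitely supported probability measures, of the $L_2$ covering number of a class $\mathcal A$ at radius $\eps$.

\begin{theorem}\label{thm:general}
\textbf{(General error bound)} Suppose Assumptions~\ref{as:causal} and~\ref{as:conc} hold, $\G\supseteq\G_T(\F)$, and $\log N(\eps,\F\cup\G)\le H\log(3/\eps)$ for $0<\eps\le1$. Put $\delta_n=\sqrt{(d+H)/n}$ and let $\alpha\le\kappa/(4\Lambda^2)$. For any $(w,s)$ that satisfies \eqref{eq:feas} and depends only on $(X_i,A_i)_{i\le n}$, the scores \eqref{eq:score} satisfy
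\[
\E L_\alpha(\widehat\psi)\le\frac{C\Lambda^2}{\kappa}\Big\{\E\widehat I(w,s)+\eta+T^{-1/2}+\delta_n\Big\}.
\]
For the estimator of Section~\ref{sec:est}, $\E\widehat I(w,s)$ can be replaced by $\rho$.
\end{theorem}

The proof of Theorem~\ref{thm:mix} used tests that involve the unknown propensity scores. The first lemma replaces them by tests built from $\F$ alone.

\begin{lemma}\label{lem:tests}
If $\G\supseteq\G_T(\F)$, $\omega$ is admissible for $s$, and $\alpha\le\sigma/\Lambda^2$, then
\[
L_\alpha\{\psi(\omega,s)\}\le\frac{4\Lambda I_\G(\omega,s)+2\Lambda^2\eta}{\sigma}+6\Lambda^2T^{-1/2}.
\]
\end{lemma}

\begin{proof}
Define a probability measure by $Qf=\P(sf)/\sigma$. Let $p_a=q_a/(\Lambda s)\in[0,1]$ and $\eps=T^{-1/2}$, so that $\psi_a=\Lambda Q(p_a\mu_a)$. Choose any $f_a\in\F$ and put $\eta'=\sum_av_a\P|\mu_a-f_a|$.

\emph{Step 1: simple approximations to the $p_a$.} Start from $u_a=0$ for all $a\in[d]$. Consider arrays $(g_a)_{a\in[d]}$ of four kinds: $g_a=1$; $g_a=f_a$; $g_a=u_b$ for one fixed $b$; and $g_a=u_bf_b$ for one fixed $b$. Suppose one of them violates
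\begin{equation}\label{eq:stop}
\sum_av_a|Q\{(p_a-u_a)g_a\}|\le\eps .
\end{equation}
Replace every $u_a$ simultaneously by $\clip(u_a+\eps\xi_ag_a)$, where $\xi_a$ is the sign of $Q\{(p_a-u_a)g_a\}$. Clipping does not increase the distance to $p_a$. Hence $\sum_av_aQ(p_a-u_a)^2$ falls by more than $2\eps^2-\eps^2=1/T$. It starts at no more than one, so after fewer than $T$ updates all the arrays satisfy \eqref{eq:stop}.

For every $b$, the final functions $u_b$ and $u_bf_b$ belong to $\G_T(\F)$. To see this, assign index $0$ in the definition of $\G_T(\F)$ to treatment $b$. Assign index $t$ to the treatment selected in update $t$, or to any treatment if none was selected. With the corresponding inputs, rules and signs, the two recursions agree. Unused rounds have all signs equal to zero.

\emph{Step 2: the mixing argument.} We have $Q\{(\Lambda p_a-1)g\}=\P\{(q_a-s)g\}/\sigma$. By Step 1, for each $b$ and each $g\in\{1,u_b,u_bf_b\}$,
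\begin{equation}\label{eq:theta}
\sum_av_a|Q\{(\Lambda u_a-1)g\}|\le\theta:=I_\G/\sigma+\Lambda\eps .
\end{equation}
Let $h_{ab}=\Lambda^2u_au_bs/\sigma\le1/\alpha$. Then
\begin{align*}
\P(h_{ab}\mu_a)-\psi_a&=Q\{(\Lambda^2u_au_b-\Lambda p_a)(\mu_a-f_a)\}\\
&\quad+\Lambda Q\{(\Lambda u_b-1)u_af_a\}+\Lambda Q\{(u_a-p_a)f_a\},\\
\P h_{ab}-1&=\Lambda Q\{(\Lambda u_b-1)u_a\}+Q(\Lambda u_a-1).
\end{align*}
By \eqref{eq:stop} and \eqref{eq:theta}, the average absolute values of these two expressions are at most $\Lambda^2\eta'/\sigma+\Lambda\theta+\Lambda\eps$ and $2\Lambda\theta$. Lemma~\ref{lem:basic} gives $L_\alpha\le2\Lambda^2\eta'/\sigma+4\Lambda\theta+2\Lambda\eps$. Now let $\eta'$ decrease to $\eta$.
\end{proof}

Sample weights fitted on a few subjects need not be close to any population weights. The next lemma shows that some admissible $\omega$ nevertheless reproduces all the averages that matter. Let $\Phi_0$ consist of the functions
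\[
\varphi(a,x)=\beta_a\mu_a(x)+\xi_ag(x),\qquad \beta,\xi\in\{-1,0,1\}^d,\quad g\in\G .
\]
Let $\Phi$ be its convex hull, and define
\[
U=\sup_{s\in\F,\ \varphi\in\Phi}(\P_n-\P)(s\varphi)_+ .
\]

\begin{lemma}\label{lem:transfer}
For every sample and every $(w,s)$ satisfying \eqref{eq:feas}, there are functions $0\le\omega_a\le\Gamma s$ such that
\[
\sum_a|\P_n(w\one_a\mu_a)-v_a\P(q_a\mu_a)|+\sup_{g\in\G}\sum_a|\P_n(w\one_ag)-v_a\P(q_ag)|\le\Gamma U .
\]
\end{lemma}

\begin{proof}
Regard $\omega$ as a function of $(A,X)$. The set $\Omega=\{\omega:0\le\omega\le\Gamma s\}$ is convex and weakly compact in $L_2(\P)$. The map $(\omega,\varphi)\mapsto\P_n(w\varphi)-\P(\omega\varphi)$ is affine in each argument and weakly continuous in $\omega$, and $\Phi$ is convex. Under these conditions the minimum and supremum can be interchanged \citep{fan}. Therefore
\[
\min_{\omega\in\Omega}\sup_{\varphi\in\Phi}\{\P_n(w\varphi)-\P(\omega\varphi)\}
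=\sup_{\varphi\in\Phi}\{\P_n(w\varphi)-\Gamma\P(s\varphi)_+\}\le\Gamma U,
\]
where the last step uses $0\le w_i\le\Gamma s(X_i)$. Take a minimizing $\omega$, and choose $\beta_a$ and $\xi_a$ to be the signs of the terms in the statement.
\end{proof}

\begin{lemma}\label{lem:emp}
Let $W=\sum_a|\widehat v_a-v_a|+\sup_{s\in\F,g\in\G}|(\P_n-\P)(sg)|$. Under the entropy condition of Theorem~\ref{thm:general}, $\E U+\E W\le C\delta_n$. Moreover, for any fixed functions $0\le\omega_a\le\Gamma$,
\[
\E\sup_{g\in\G}\sum_a|(\P_n-\P)(\one_a\omega_ag)|\le C\Gamma\delta_n .
\]
\end{lemma}

\begin{proof}
Let $\epsilon_i$ be independent uniform signs. Symmetrization and the contraction inequality for $t\mapsto t_+$ \citep[Theorem 4.12]{lt} give
\[
\E U\le C\,\E\sup_{s\in\F,\ \varphi\in\Phi}\Big|\frac1n\sum_i\epsilon_is(X_i)\varphi(A_i,X_i)\Big| .
\]
By convexity, $\Phi$ can be replaced by $\Phi_0$ here. The class $\{s\varphi:s\in\F,\varphi\in\Phi_0\}$ is bounded by $2$, and its log covering number at radius $\eps\le1$ is at most $d\log9+CH\log(3/\eps)$. Dudley's entropy bound \citep[Corollary 2.2.8]{vw} yields $\E U\le C\delta_n$.

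The same bound applies to the class $\{sg\}$, and to the class $\{\xi_A\omega_A(X)g(X)/\Gamma\}$ with $\xi\in\{-1,1\}^d$. Finally, $\E\sum_a|\widehat v_a-v_a|\le\sum_a\sqrt{v_a/n}\le\sqrt{d/n}$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:general}}

\begin{proof}
Let $E_n=\sum_a|\P_n\{w\one_a(Y-\mu_a)\}|$. Given $(X_i,A_i)_{i\le n}$, the weights are fixed, and the residuals are independent, centered and bounded by one. Hence
\[
\E E_n\le\Gamma\,\E\sum_a\sqrt{\widehat v_a/n}\le\Gamma\sqrt{d/n}.
\]
Also, for every $g\in\G$,
\begin{equation}\label{eq:W}
\sum_a|\widehat v_a\P_n(sg)-v_a\P(sg)|\le W .
\end{equation}

Fix a sample with $W\le\kappa/4$. Since $1\in\G$, we have $\sigma\ge\kappa/4$, so $\alpha\le\sigma/\Lambda^2$. Take $\omega$ from Lemma~\ref{lem:transfer} and let $\psi=\psi(\omega,s)$. That lemma and \eqref{eq:W} give
\[
I_\G(\omega,s)\le\widehat I+\Gamma U+W .
\]
Let $M_a=\P_n(w\one_a)$. Then $M_a\widehat\psi_a=\P_n(w\one_aY)$, even when $M_a=0$, and so
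\begin{align*}
\sigma v_a(\widehat\psi_a-\psi_a)&=(\sigma v_a-M_a)\widehat\psi_a+\P_n\{w\one_a(Y-\mu_a)\}\\
&\quad+\P_n(w\one_a\mu_a)-v_a\P(q_a\mu_a).
\end{align*}
Using $\widehat\psi_a\in[0,1]$ and the test $g=1$, we obtain
\[
\sigma\sum_av_a|\widehat\psi_a-\psi_a|\le\widehat I+W+E_n+\Gamma U .
\]
Lemma~\ref{lem:tests} and \eqref{eq:lip} now give
\[
L_\alpha(\widehat\psi)\le\frac{C\Lambda}{\kappa}\big(\widehat I+\Gamma U+W+E_n+\Lambda\eta\big)+6\Lambda^2T^{-1/2}.
\]
This inequality does not involve $\omega$, so $\omega$ need not be chosen measurably. It also holds when $W>\kappa/4$, because then $L_\alpha(\widehat\psi)\le2\le8W/\kappa$. Taking expectations, with Lemma~\ref{lem:emp} and $\Gamma\le\Lambda$, proves the first claim.

For the second claim we may assume $n\kappa^2\ge1$, since otherwise the bound is trivial. Fix any pair $(\omega^*,s^*)$ allowed in the definition of $\rho$. By Chebyshev's inequality, the event $\P_ns^*<\P s^*/2$ has probability at most $4/(n\kappa)\le4n^{-1/2}$. On this event $\inf\widehat I\le2$, by taking $s=w=1$. Off this event, the weights $w_i=\omega^*_{A_i}(X_i)$ are feasible with $s^*$, and their imbalance is at most
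\[
I_\G(\omega^*,s^*)+\sup_{g\in\G}\sum_a|(\P_n-\P)(\one_a\omega^*_ag)|+W .
\]
Apply Lemma~\ref{lem:emp} and take the infimum over $(\omega^*,s^*)$. The selected weights then satisfy $\E\widehat I\le2\rho+C\Gamma\delta_n$. In the bound on $L_\alpha(\widehat\psi)$ above, $\widehat I$ has coefficient $C\Lambda/\kappa$, so the claim follows.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:strata}}

\begin{proof}
The entropy condition holds with $H=k$. Every member of $\G_T(\F)$ is constant on strata, so $\G\supseteq\G_T(\F)$ for all $T$. Apply Theorem~\ref{thm:general} and let $T\to\infty$.

For the computation, let $M(w,s)$ be the $d\times k$ matrix with entries $\P_n(w\one_a\one_B)-\widehat v_a\P_n(s\one_B)$, where $B$ ranges over the strata. It is linear in $(w,s)$, and $\widehat I$ is the maximum of $\xi^\top Mg$ over sign vectors $\xi$ and $g$. Let $J(M)$ be the maximum of $\sum_{a,B}M_{aB}\langle x_a,y_B\rangle$ over Euclidean unit vectors. Grothendieck's inequality gives $\widehat I\le J(M)\le2\widehat I$ \citep[see][]{an}. By semidefinite duality,
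\[
J(M)=\min\left\{\sum_{j=1}^{d+k}\lambda_j:\ \operatorname{diag}(\lambda)\succeq\frac12\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}\right\}.
\]
Minimizing jointly over $(w,s,\lambda)$ subject to \eqref{eq:feas} is a semidefinite program, in which all variables can be taken bounded. A solution to additive accuracy $n^{-1/2}$ satisfies $\widehat I\le2\inf\widehat I+n^{-1/2}$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:vc}}

\begin{proof}
We may assume $D\le n$. In the definition of $\G_T(\F)$ there are at most $2(4\cdot3^{T+1})^T$ choices of rules, signs and output. Fix one choice and run it on inputs $(f_j)$ and $(f_j')$. Let $\gamma=\max_j|f_j-f_j'|$, and let $b_t=\max_j|u_j-u_j'|$ after round $t$, both taken pointwise.

Under each rule, $|g_j-g_j'|\le b_{t-1}+\gamma$ in round $t$. Hence $b_t+\gamma\le(1+T^{-1/2})(b_{t-1}+\gamma)$, and the two outputs differ by at most $b_T+\gamma\le e^{\sqrt T}\gamma$. In any $L_2$ norm, $\|\gamma\|\le\sqrt{T+1}\max_j\|f_j-f_j'\|$.

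A bounded VC-subgraph class satisfies $\log N(\eps,\F)\le CD\log(3/\eps)$ \citep[Theorem 2.6.7]{vw}. Therefore
\[
\log N\{\eps,\F\cup\G_T(\F)\}\le CT^2+CDT\{\sqrt T+\log(3/\eps)\}\le CDT^2\log(3/\eps).
\]
Apply Theorem~\ref{thm:general} with $H=CDT^2$. For the stated $T$, both $T^{-1/2}$ and $\sqrt{H/n}$ are at most $C(D/n)^{1/6}$.
\end{proof}

\section{Lower bound proofs}\label{app:lower}

Each construction is a prior on distributions. In each one, the potential outcomes are Bernoulli with means $\mu_a(X)$ and are independent of $A$ given $X$.

\begin{lemma}\label{lem:twopoint}
Suppose at least $d/2$ treatments carry independent uniform signs $z_a$, and $z_a=0$ for the rest. Let $\theta_a=\lambda z_a$. Suppose that flipping any one sign, with the others fixed, changes the marginal law of the sample by at most $1/2$ in total variation. Then every estimator satisfies
\[
\E\,\frac1{d^2}\sum_{a,b}(\theta_a-\theta_b-\widehat\psi_a+\widehat\psi_b)_+\ge\frac{|\lambda|}{16}.
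\]
\end{lemma}

\begin{proof}
By antisymmetry, the sum of positive parts is half the sum of absolute values. Let $a$ carry a sign and let $b\ne a$. Given the other signs, the two possible values of $\theta_a-\theta_b$ are $2|\lambda|$ apart, and the two sample laws have common mass at least $1/2$. The expected absolute error is thus at least $|\lambda|/2$. There are at least $d(d-1)/2\ge d^2/4$ such ordered pairs.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}(a)}

\begin{proof}
Let $X=(J,B)$, where $B\in\{-1,1\}$ and the block $J$ is uniform on $\lfloor k/2\rfloor$ values. Let $A$ be uniform and independent of $J$. Draw independent uniform signs $z_a$ and $\zeta_j$. For $0<t\le1/2$, set
\[
\P(B=b\mid J=j,A=a)=\frac{1+tz_a\zeta_jb}{2},\qquad \mu_a(j,b)=\frac12+\frac{\zeta_jb}{4}-\frac{tz_a}{4}.
\]
Then $1/3\le e_a\le3$. All effects are constant, so $\Delta^\alpha_{aa'}=\theta_a-\theta_{a'}$ with $\lambda=-t/4$.

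Condition on $(J_i,A_i)_{i\le n}$, whose law does not depend on $z$. The blocks are then independent given $z$. In a block with one observation, averaging over $\zeta_j$ makes $(B,Y)$ uniform on its four values, whatever $z$ is.

For all other blocks, reveal $\zeta_j$, which can only increase total variation. For an observation in such a block with $A_i=a$, each value of $(B,Y)$ has probability at least $1/32$. This probability changes by at most $3t/2$ when $z_a$ is flipped. The $\chi^2$ divergence, and hence the Kullback--Leibler divergence, is therefore at most $288t^2$ per observation.

An observation shares its block with probability at most $\min(1,3n/k)$. The total divergence is thus at most $288t^2(n/d)\min(1,3n/k)$. Choose
\[
t^2=\min\Big\{\frac14,\ \frac{d}{576n}\max\Big(1,\frac{k}{3n}\Big)\Big\}.
\]
Pinsker's inequality bounds the total variation by $1/2$, and Lemma~\ref{lem:twopoint} gives $R_\alpha[1/3,3]\ge t/64$.
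\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}(b)}

\begin{proof}
In $L_2[1/2,3/2]$, the constant $1$ is not in the span of $y,\dots,y^r$. Rescaling its residual from this span gives a function $\phi:[1/2,3/2]\to[-1,1]$ with
\begin{equation}\label{eq:moments}
\int\phi(y)y^j\,dy=0\quad(1\le j\le r),\qquad \gamma:=\int\phi(y)\,dy>0 .
\end{equation}

Write $A=(G,S)$ and $X=(J,B)$, with $S,B\in\{-1,1\}$ and the cell $(G,J)$ uniform on $[d/2]\times[k/2]$. Draw $\zeta_{gj}$ independently and uniformly from $[-1/2,1/2]$, and set
\[
\P(S=s,B=b\mid G=g,J=j)=(1+\zeta_{gj}sb)/4 .
\]
Both $A$ and $X$ are uniform, and $e_{(g,s)}(j,b)=1+\zeta_{gj}sb\in[1/2,3/2]$. Treatments with $S=-1$ have $z_a=0$ and $\mu_a=1/2$. Treatments with $S=1$ carry a sign $z_a$ and have $\mu_a(x)=1/2+V_{ax}/4$. Given $(z,\zeta)$, the $V_{ax}\in\{-1,1\}$ are independent with means $z_a\phi\{e_a(x)\}$.

Given $z$ and $(G_i,J_i)_{i\le n}$, the cells are independent. The sign of $a=(g,1)$ affects only the cells $(g,j)$. In such a cell with $m\le r$ observations, a given configuration $(s_i,b_i,y_i)_{i\le m}$ has probability
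\[
2^{-\#\{i:s_i=-1\}}\ \E_\zeta\left[\prod_{i=1}^m\frac{1+\zeta s_ib_i}{4}\prod_{b=\pm1}\big\{\beta_{0b}+\beta_{1b}z_a\phi(1+\zeta b)\big\}\right].
\]
The constants $\beta_{0b}$ and $\beta_{1b}$ depend only on the configuration, and $\beta_{1b}=0$ unless some $(s_i,b_i)$ equals $(1,b)$.

The terms of degree zero or two in $z_a$ do not depend on its sign. Each term of degree one is a multiple of $\int\phi(y)\,y\,P(y)\,dy$, where $y=1+\zeta b$ and $P$ is a polynomial of degree at most $r-1$. It vanishes by \eqref{eq:moments}. The total variation caused by flipping $z_a$ is therefore at most the probability that some cell $(g,j)$ has more than $r$ observations. This is at most $(k/2)\{4n/(dk)\}^{r+1}\le1/2$.

Apply Lemma~\ref{lem:twopoint} with $\lambda=\gamma/4$. Given $z$, the quantity $\P\mu_a-1/2$ is an average of $k/2$ independent terms with mean $\theta_a$ and absolute value at most $1/4$. Hence $\E|\P\mu_a-1/2-\theta_a|\le(8k)^{-1/2}$. Since $\Delta^1_{aa'}=\P\mu_a-\P\mu_{a'}$,
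\[
R_1[1/2,3/2]\ge\gamma/64-2(8k)^{-1/2},
\]
which is at least $\gamma/128$ for large $k$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}(c)}

\begin{proof}
Write $A=(G,S)$ and $X=(J,B)$, with $S,B\in\mathbb Z_\ell$ and $(G,J)$ uniform on $[d/\ell]\times[k/\ell]$. Draw $\zeta_{gj}$ independently and uniformly from $\mathbb Z_\ell$, and give every treatment a sign. For $a=(g,s)$ and $x=(j,b)$, set
\[
\big(e_a(x),\mu_a(x)\big)=
\begin{cases}
\Big(\dfrac{\ell+1}{2},\ \dfrac12-\dfrac{z_a(\ell-1)}{4(\ell+1)}\Big)&\text{if }b=s+\zeta_{gj},\\[8pt]
\Big(\dfrac12,\ \dfrac12+\dfrac{z_a}{4}\Big)&\text{otherwise.}
\end{cases}
\]
Let $\P(S=s,B=b\mid G=g,J=j)=e_a(x)/\ell^2$. Both $A$ and $X$ are uniform, so $e_a$ is indeed the normalized propensity score.

The average of $e_a(x)\{\mu_a(x)-1/2\}$ over $\zeta_{gj}$ is zero. Hence the law of a cell with one observation does not depend on $z$. The total variation caused by flipping $z_a$ is at most the probability that some cell $(g,j)$ has two or more observations. This is at most
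\[
\frac{k}{2\ell}\Big(\frac{n\ell^2}{dk}\Big)^2\le\frac12 .
\]

Take $\lambda=1/4$. The function $\mu_a$ differs from $1/2+\theta_a$ only on a set of probability $1/\ell$, and there by at most $1/2$. Thus $\Delta^\alpha_{aa'}\ge\theta_a-\theta_{a'}-1/(\ell\alpha)$. Lemma~\ref{lem:twopoint} gives $R_\alpha[1/2,\ell]\ge1/64-1/128=1/128$.
\end{proof}

\end{document}
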